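\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\AU}{AU}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pop}{pop}
\DeclareMathOperator{\myrelax}{relax}
\DeclareMathOperator{\source}{source}
\DeclareMathOperator{\target}{target}

\title{A short proof of correctness of the\\ generic Dijkstra algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The generic Dijkstra algorithm searches for shortest paths that use
  the same contiguous resource units on every edge.  Szcześniak,
  Woźna-Szcześniak and Olszewski showed that it terminates with a
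  complete set of efficient labels.  We give a simpler, self-contained
  proof under their assumptions: the network is finite, costs are
  totally ordered, and appending an edge yields only equal or worse
  labels and preserves the ordering of labels.  The proof rests on one
  inequality: every feasible label is equal to or worse than a
  permanent label of its own vertex or a tentative label of any
  vertex.  While the queue is nonempty, the inequality shows that the
  retrieved label is efficient.  Once the queue is empty, it shows
  that no efficient label is missing.  We need neither a total
  ordering of labels nor a principle of optimality, and the queue may
  return any minimal tentative label.  For $|V|$ vertexes and $U$
  units, the algorithm makes at most $|V|U(U+1)/2$ iterations.
\end{abstract}

\section{Introduction}

The Dijkstra algorithm \cite{dijkstra} keeps one label per vertex,
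because of any two paths to a vertex one is at least as good as the
other.  That is no longer so when a path must also reserve resources.

In an elastic optical network, for example, the spectrum is cut into
$U$ units, and each edge has only some of them available.  A
connection needs the same units on all its edges (\emph{continuity}),
and these units must form an interval (\emph{contiguity}).  A costlier
path may offer an interval that a cheaper one does not, so both have
to be remembered.

The generic Dijkstra algorithm \cite{jocn} therefore keeps a set of
labels per vertex, each label made of a cost and an interval.  The
main theorem of \cite{generic} states that the algorithm, with a
corrected ordering of its queue, terminates and returns all the
efficient labels and no others.

Our contribution is a simpler proof of that theorem under the same
assumptions (Assumptions \ref{a:worse} and \ref{a:order} below).  The
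underlying idea is Dijkstra's own: a path that leaves the settled part
of the search has to pass through the queue.  We express that idea as
one inequality about \emph{all} feasible labels, efficient or not.  In
this form it is proved by a short induction, needs no preparatory
theory, and gives efficiency and completeness together.  The
generalized Bellman equations, a premise in \cite{generic}, come out
as a corollary.

\section{Related works}

The theorem appeared in \cite{noms}, and we follow the extended
version \cite{generic}, where it is Theorem 27.  The proof there is an
induction on the iterations of the algorithm.  It appeals to a total
ordering of labels and its transitivity (Lemmas 2 and 11 there), to a
generalization of the Bellman principle, and to a count of labels made
in a later section.  Completeness is stated at the end of that proof
without an argument of its own.

Label setting with several labels per vertex is best known from the
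multiobjective algorithm of Martins \cite{martins}.  A recent proof
for an algorithm of this kind \cite{tmda} has three stages: paths are
extracted in a monotone order; extracted paths are efficient, by the
efficiency of subpaths; and the output is complete.  Ensor and Lillo
\cite{ensor} describe such an algorithm whose queue only has to put
better paths first.  Euler and Maristany de las Casas \cite{posp}
study labeling methods for general partial orderings.  Our two
assumptions are set-valued forms of the inflation and isotonicity
properties of routing algebras \cite{sobrinho}.

The closest relatives of our inequality are the lemma of Hart, Nilsson
and Raphael \cite{astar} that an optimal path to a node not yet closed
contains an open node, and its multiobjective counterpart in the
analysis of NAMOA* \cite{namoa}.  For the standard algorithm, Wang
\cite{wang} recently stressed that the top of the queue is a minimum
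over all paths to unsettled vertexes.  Representing an upward-closed
set by its minimal elements, which is how we read relaxation, is the
standard device of antichain algorithms \cite{antichains}.  We claim
none of these ideas, and we use no result of these works in the proof.

\section{Preliminaries and terminology}

\subsection{Resource interval}

The units are the integers of $\Omega = [0, U)$, where $U \ge 1$.  A
\emph{resource interval} (RI) is a nonempty integer interval $[a, b)
\subseteq \Omega$.  There are $S = U(U+1)/2$ RIs.

\subsection{Network model}

The network is a finite directed multigraph $G = (V, E)$ with a source
vertex $s$.  Edge $e$ leads from $\source(e)$ to $\target(e)$, costs
$\cost(e)$, and has the units $\AU(e) \subseteq \Omega$ available.
Costs are totally ordered, and are combined by an operator $\oplus$
with identity $0$.

The empty path has cost $0$ and all units available.  Appending edge
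$e$ to path $p$ gives path $pe$, with $\cost(pe) = \cost(p) \oplus
\cost(e)$ and $\AU(pe) = \AU(p) \cap \AU(e)$.  Paths may revisit
vertexes.  A \emph{resource path} is a pair $(p, r)$ of a path $p$
from $s$ and an RI $r \subseteq \AU(p)$.

\subsection{Label}

A \emph{label} is a pair of a cost and an RI.  The label of resource
path $(p, r)$ is $(\cost(p), r)$.

\subsubsection{The $\preceq$ relation}

Labels are partially ordered by
\begin{equation}
  (c, r) \preceq (c', r') \iff c \le c' \text{ and } r \supseteq r'.
\end{equation}
Label $l$ is \emph{better} than $l'$, written $l \prec l'$, if $l
\preceq l'$ and $l \ne l'$.  A set $L$ \emph{covers} label $l'$,
written $L \preceq l'$, if $l \preceq l'$ for some $l \in L$.  We
write $L \preceq L'$ if $L$ covers every label of $L'$.  Covering is
transitive.  The set of minimal labels of $L$ is $\min L$.

\subsubsection{How labels are derived}

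Label $l$ and edge $e$ yield a finite set $l \oplus e$ of labels.  The
standard definition is
\begin{equation}
  \begin{split}
    (c, r) \oplus e = \{&(c \oplus \cost(e), r') : r' \text{ is}\\
    &\text{a maximal RI in } r \cap \AU(e)\}.
  \end{split}
  \label{e:derive}
\end{equation}
As in \cite{generic}, other definitions are allowed, provided they
meet the two assumptions below.

\begin{definition}
  The sets $F_v$ of labels \emph{feasible} for vertexes $v$ are the
  smallest sets such that $(0, r) \in F_s$ for every RI $r$, and $l
  \oplus e \subseteq F_{\target(e)}$ for every edge $e$ and $l \in
  F_{\source(e)}$.  The labels of $\min F_v$ are \emph{efficient} for
  $v$.
  \label{d:feasible}
\end{definition}

With (\ref{e:derive}), $F_v$ is exactly the set of labels of the
resource paths to $v$.  Indeed, the labels $(0, r)$ are those of the
empty path, and every label derived from the label of $(p, r)$ is the
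label of some resource path $(pe, r')$.  Conversely, if $(pe, r)$ is a
resource path, then so is $(p, r)$, and $(\cost(p), r) \oplus e =
\{(\cost(pe), r)\}$.

We make the following assumptions for every edge $e$ and all labels
$l, l' \in F_{\source(e)}$.  They are Condition 22 and Assumption 12
of \cite{generic}.\footnote{Condition 22 is worded there with
``better'' in place of ``worse'', but is applied as stated here.
Assumption 12 is stated for $l \prec l'$; the case $l = l'$ is
trivial.}

\begin{assumption}
  A label yields only equal or worse labels: $l \preceq f$ for every
  $f \in l \oplus e$.
  \label{a:worse}
\end{assumption}

\begin{assumption}
  Derivation preserves the ordering: $l \preceq l'$ implies $l \oplus
  e \preceq l' \oplus e$.
  \label{a:order}
\end{assumption}

For instance, both hold for (\ref{e:derive}) with nonnegative real
costs and addition.  The first holds because the cost cannot fall and
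the RI cannot grow.  The second holds because addition is monotone
and, for $r \supseteq r'$, every RI in $r' \cap \AU(e)$ lies in a
maximal RI of $r \cap \AU(e)$.

\section{Problem statement}

\noindent Given:
\begin{itemize}
\item network $G$ with source $s$ and $U$ units,
\item a derivation $l \oplus e$ that meets Assumptions \ref{a:worse}
  and \ref{a:order}.
\end{itemize}

\noindent Find:
\begin{itemize}
\item the efficient labels of every vertex, arranged in a tree of
  derivations rooted at the initial label $(0, \Omega)$.
\end{itemize}

\subsection{The algorithm}

Algorithms \ref{alg:main} and \ref{alg:relax} are those of
\cite{generic}.  Vertex $v$ has a set $P_v$ of \emph{permanent} labels
and a set $T_v$ of \emph{tentative} labels, all empty at first.  The
queue is $T = \bigcup_v T_v$.

Operation $\pop$ chooses a vertex $v$ and a label $l \in T_v$, and
removes $l$ from $T_v$.  We require only that $l \in \min T$ at the
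time of the choice.  The queue of \cite{generic} meets this
requirement.  It gives label $(c, [a, b))$ the key $(c, a, -b)$ and
returns a label of lexicographically smallest key, and a better label
always has a smaller key.

\begin{algorithm}
  \caption{Generic Dijkstra}
  \label{alg:main}
  \begin{algorithmic}
    \STATE $T_s = \{(0, \Omega)\}$
    \WHILE{$T \ne \emptyset$}
    \STATE $(v, l) = \pop(T)$
    \STATE $P_v = P_v \cup \{l\}$
    \FORALL{edges $e$ leaving $v$}
    \STATE $\myrelax(l, e)$
    \ENDFOR
    \ENDWHILE
    \RETURN the sets $P_v$
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}
  \caption{$\myrelax(l, e)$}
  \label{alg:relax}
  \begin{algorithmic}
    \STATE $w = \target(e)$
    \FORALL{$l' \in l \oplus e$}
    \IF{$P_w \cup T_w \not\preceq l'$}
    \STATE $T_w = \{t \in T_w : l' \not\preceq t\} \cup \{l'\}$
    \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

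We say that the initial label is \emph{offered} to $s$, and that
Algorithm \ref{alg:relax} offers $l'$ to $w$, where it is either
\emph{admitted} or \emph{rejected}.  Only feasible labels are ever
offered, by Definition \ref{d:feasible}, so $P_v \cup T_v \subseteq
F_v$.

\section{Correctness}

\subsection{Intuition}

Follow any path from the source.  As long as its label is covered by a
permanent label of the current vertex, its label one edge later is
covered too, because that edge has been relaxed.  Once its label is
covered by a tentative label, the same tentative label covers the rest
of the path, because labels only get worse.  So a label that the
permanent labels do not account for cannot beat the top of the queue,
and cannot exist when the queue is empty.

\subsection{Proof}

\begin{theorem}
  Under Assumptions \ref{a:worse} and \ref{a:order}, and for any
  $\pop$ that returns a label of $\min T$, Algorithm \ref{alg:main}
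  terminates after at most $|V|S$ iterations.  It returns $P_v = \min
  F_v$ for every vertex $v$, and $P_v$ covers $F_v$.
  \label{t:main}
\end{theorem}

\begin{proof}
  \textbf{Relaxation.}  Throughout the run, for every $v$:
  \begin{itemize}
  \item[(a)] $P_v \cup T_v$ covers every label offered to $v$ so far;
  \item[(b)] no $t \in T_v$ is covered by $P_v \cup (T_v - \{t\})$.
  \end{itemize}
  Both hold at the start, and moving a label from $T_v$ to $P_v$
  changes neither union.  A rejected label is covered already.  An
  admitted label covers itself and whatever the labels it discards
  covered, which keeps (a).  It was not covered when admitted, and it
  discards the tentative labels of $v$ that it covers, which keeps
  (b).

  \textbf{Covering.}  Whenever the loop condition is tested,
  \begin{equation}
    P_v \cup T \preceq F_v \quad \text{for every } v.
    \label{e:cover}
  \end{equation}
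  Fix such a moment, and use induction on the derivation of $f \in
  F_v$.  If $v = s$ and $f = (0, r)$, then $(0, \Omega) \preceq f$,
  and (a) applies.  Otherwise $f \in g \oplus e$ for an edge $e$ from
  $u$ to $v$ and a label $g \in F_u$, and by induction $k \preceq g$
  for some $k \in P_u \cup T$.  If $k \in T$, then $k \preceq g
  \preceq f$ by Assumption \ref{a:worse}.  If $k \in P_u$, then all of
  $k \oplus e$ has been offered to $v$, so $P_v \cup T_v \preceq k
  \oplus e \preceq f$ by (a) and Assumption \ref{a:order}.

  \textbf{Efficiency.}  Let $l \in T_v$ be about to be popped.  If $f
  \prec l$ for some $f \in F_v$, then (\ref{e:cover}) gives $k \in P_v
  \cup T$ with $k \prec l$.  But (b) rules out $k \in P_v$, and $l \in
  \min T$ rules out $k \in T$.  So $l$ is efficient, and by (b) it is
  not yet in $P_v$.

  \textbf{Termination.}  Two labels with the same RI are comparable,
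  so a vertex has at most $S$ efficient labels.  Each iteration makes
  a new one permanent, so $T = \emptyset$ after at most $|V|S$
  iterations.  Then (\ref{e:cover}) reads $P_v \preceq F_v$.  The only
  label of $F_v$ that covers an efficient label is that label itself,
  and hence $P_v = \min F_v$.
\end{proof}

In \cite{generic}, the output is described as a tree whose labels
solve generalized Bellman equations.  That description follows.

\begin{corollary}
  Under the hypotheses of Theorem \ref{t:main}, the returned labels
  form a tree of derivations rooted at the initial label.  Moreover,
  $P_s = \{(0, \Omega)\}$, and $P_v = \min C_v$ for $v \ne s$, where
  \begin{equation}
    C_v = \bigcup_{e :\, \target(e) = v} \;
    \bigcup_{l \in P_{\source(e)}} l \oplus e.
  \end{equation}
\end{corollary}

\begin{proof}
  Every permanent label but the initial one was admitted by a call
  $\myrelax(l, e)$, with $l$ made permanent earlier.  Taking $l$ as
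  its parent gives the tree.  By Assumption \ref{a:worse}, the initial
  label covers every feasible label, so $\min F_s = \{(0, \Omega)\}$.
  For $v \ne s$ we have $P_v \subseteq C_v \subseteq F_v$.  The labels
  of $P_v$ are minimal in $F_v$ and cover it, so they are exactly the
  minimal labels of $C_v$.
\end{proof}

\subsection{What the proof does without}

The proof of Theorem \ref{t:main} invokes each assumption once, and
the requirement on $\pop$ once.  Three ingredients of the proofs in
\cite{generic,tmda} are gone.

First, there is no total ordering of labels, and no claim about the
order in which labels become permanent.  Apart from the count of RIs,
we use only that $\preceq$ is a partial ordering.  In particular, the
intransitivity of incomparability, analyzed at length in
\cite{generic}, never comes up.

Second, there is no efficient substructure, because (\ref{e:cover})
holds for inefficient labels too.  This saves real work, since a
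prefix of an efficient resource path need not be efficient.  Take two
edges from $s$ to $u$ with units $[0, 2)$ and $[0, 1)$, and an edge
from $u$ to $w$ with units $[0, 1)$, all of cost 1.  Label $(2, [0,
1))$ is efficient for $w$, yet it is derived from the inefficient
label $(1, [0, 1))$.

Third, completeness needs no argument of its own.  It is
(\ref{e:cover}) with an empty queue.

\section{Tractability}

By Theorem \ref{t:main}, each edge is relaxed at most $S$ times.  By
(b), the labels of $T_v$ have distinct RIs, so $P_v$ and $T_v$ never
hold more than $S$ labels each.  With (\ref{e:derive}), a relaxation
offers at most $U$ labels, each handled with $O(S)$ comparisons.  A
lexicographic $\pop$ takes $O(|V|S)$ comparisons by a plain scan.
Even with unsorted lists, then, the algorithm performs $O(|V|^2U^4 +
|E|U^5)$ operations, counting an operation on costs or endpoints as
one.  The bound is crude, but it is polynomial in the size of the
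graph and the number of units.

\section{Conclusion}

When derivation yields only equal or worse labels and preserves their
ordering, the correctness of the generic Dijkstra algorithm comes down
to the inequality $P_v \cup T \preceq F_v$.  Intervals and costs
matter to the argument only through the initial label and the bound on
the number of efficient labels.  The same proof should therefore serve
other label-setting algorithms for which such a bound is available.

\end{document}
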